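# Shaped Modulo Quantization Is Optimal for Lossy Körner–Marton Coding at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lossy Körner–Marton problem is solved at low distortion. In this problem, $L\ge2$ encoders separately compress uniformly distributed shares of a memoryless source, and a decoder estimates the modulo sum of the shares. Let the alphabet be $\mathbb F_p^m$, let the source have full support, and let the distortion function vanish exactly on the diagonal. Polar coded quantization with a modulo operator, dithering, and probabilistic shaping is shown to achieve the entire rate region at every distortion below a positive threshold. The main step is a converse, valid for every block length and every finite abelian group, that extracts quantization points from an arbitrary code. For a doubly symmetric binary source and small Hamming distortion, the region is given in closed form.

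## I. Introduction

Polar codes [1] provide the nested structure needed for quantization and binning [2], [3]. Şener, Kramer, Shamai, Böhnke, and Xu [4] combine polar coded quantization (PCQ) with a scalar modulo operator, a dither, and a shaping distribution for the quantization noise; see also [5]. They call the scheme PCQ-mod and show that this form of quantization reaches the corner points of the Berger–Tung region for two Gaussian sources.

Those points can also be reached without a modulo operator. The operator becomes important when the decoder wants a sum of the sources, because a common modulus lets it add the messages. This paper asks whether shaped modulo quantization is then the best possible scheme. We show that it is, for finite fields and low distortion.

### A. Distributed Coding of Sums

Körner and Marton [6] showed that the modulo-two sum $Z$ of a doubly symmetric binary source can be recovered losslessly if and only if each encoder has rate at least $H(Z)$. Their encoders use the same linear code, and the converse is a cut-set bound.

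Krithivasan and Pradhan extended the scheme to lossy reconstruction, with lattices for Gaussian sources [7] and with group codes for finite alphabets [8]. Polar codes were applied to such problems in [9]. At positive distortion, these rates exceed the cut-set bound given by Wyner–Ziv (WZ) coding [10]. For Gaussian sources, outer bounds within a constant gap are derived in [11], [12]. To our knowledge, the finite-alphabet region was not known at small positive distortion, even for the binary source of [6].

More is known if the decoder reproduces both sources. Berger–Tung coding is then optimal for Gaussian sources [13] and under logarithmic loss [14]. The recent papers [15], [16] treat finite alphabets at low distortion and the binary sum rate, respectively. They do not concern the reproduction of a sum.

### B. Contributions and Organization

Our main contributions are as follows.

- We determine the rate region of the lossy Körner–Marton problem over $\mathbb F_p^m$ at all distortions below a positive threshold. The number of encoders is arbitrary, the sum may have any distribution with full support, and the distortion function may be any that vanishes exactly on the diagonal.
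- We prove a non-asymptotic converse for every finite abelian group. It identifies the optimal shaping distributions and shows that nearly optimal codes must behave like shaped modulo quantizers.

The achievable rates are those of [8], and only the converse is new. It uses auxiliary variables that make the encoders conditionally independent, as in [11], [17], and a past/future conditioning similar to [14]. The new step is to construct, from an arbitrary code, the *quantized* signals of the other encoders.

The threshold obtained from the proof is very small, and we do not optimize it. Larger distortions and real-valued sources are not covered.

Sec. II fixes notation and states the problem. Sec. III reviews the coding scheme. Sec. IV proves that it is optimal and treats binary sources. Sec. V concludes.

## II. Preliminaries

### A. Notation

Bold letters denote blocks of length $n$. We write $X^{<i}$, $X^{>i}$, and $X^{\setminus i}$ for the entries of $\mathbf X$ before, after, and other than $i$. The subscript $-l$ refers to all encoders except encoder $l$. Logarithms are natural.

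Let $G$ be a finite abelian group with $M\ge2$ elements. For probability mass functions (pmfs) on $G$, we write $P*Q$ for convolution, $H(P)$ for entropy, $D(P\|Q)$ for divergence, and $\|P-Q\|$ for Euclidean distance. The point mass at $0$ is $\mathbb 1_0$.

We use three standard facts [18]. First, if all masses of $Q$ are at least $\kappa$, then

$$
\tfrac12\|P-Q\|^2\le D(P\|Q)\le \kappa^{-1}\|P-Q\|^2. \tag{1}
$$

The left inequality holds for every $Q$. Second,

$$
I(A;B|K)=\min_R \mathrm E\big[D(P_{B|A,K}\|R_{B|K})\big]. \tag{2}
$$

Third, Jensen's inequality gives

$$
\mathrm E\|P_{A|K}-P_{A'|K}\|^2\le 2\Pr[A\ne A']. \tag{3}
$$

### B. The Lossy Körner–Marton Problem

Let $\mathbf Z$ be independent and identically distributed (i.i.d.) with a pmf $P_Z$ that is positive on $G$. Let $L\ge2$. Given $\mathbf Z$, the sources $(\mathbf X_1,\dots,\mathbf X_L)$ are uniform over all solutions of

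$$
\mathbf X_1+\dots+\mathbf X_L=\mathbf Z.
$$

Any $L-1$ sources are thus uniform and independent of $\mathbf Z$.

Encoder $l$ maps $\mathbf X_l$ to a message $W_l$ with at most $e^{nR_l}$ values. The decoder maps $W=(W_1,\dots,W_L)$ to $\hat{\mathbf Z}\in G^n$. The terminals may use common and private randomness that is independent of the sources. The distortion is

$$
\mathcal D=\frac1n\sum_{i=1}^n\mathrm E[d(Z_i,\hat Z_i)],
$$

where $d(z,z)=0$ and $0<d_{\min}\le d(z,\hat z)\le d_{\max}$ for $z\ne\hat z$. A tuple $(R_1,\dots,R_L,\mathcal D)$ is achievable if codes approach or improve on it in every coordinate.

### C. Source Polarization

Let $p$ be prime and let $n$ be a power of two. Consider i.i.d. pairs $(B_i,B_i')$, where $B_i\in\mathbb F_p$ and $B_i'$ has a finite alphabet. Let $\mathbf A$ be Arıkan's transform of $\mathbf B$ over $\mathbb F_p$. Then all but $o(n)$ of the entropies $H(A_j|A^{<j},\mathbf B')$ are within $n^{-2}$ of $0$ or $\log p$ [19], [20]; see also [21].

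For $G=\mathbb F_p^m$, transform each of the $m$ levels and list the digits level by level. This defines a linear bijection $T:G^n\to\mathbb F_p^{mn}$. Treating earlier levels as side information shows that the digits of any i.i.d. block polarize in the same sense.

## III. Review of Coding with a Modulo Operator

### A. Rates

Let $q=(q_1,\dots,q_L)$ be shaping pmfs on $G$. Let the quantization noises $N_l\sim q_l$ be independent of each other and of $Z$. The sum $Z+N_1+\dots+N_L$ has pmf

$$
p_q=P_Z*q_1*\dots*q_L .
$$

Define

$$
R_l(q)=H(p_q)-H(q_l),\qquad
\mathcal D(q)=\mathrm E\Big[d\Big(Z,Z+\sum_l N_l\Big)\Big]. \tag{4}
$$

Let $\mathcal R_{\rm mod}$ be the closed convex hull of the tuples that satisfy $R_l\ge R_l(q)$ for all $l$ and $\mathcal D\ge\mathcal D(q)$, for some $q$.

### B. Polar Coded Quantization

For completeness, we show that PCQ-mod achieves these rates; cf. [8], [9].

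**Proposition 1.** *If $G=\mathbb F_p^m$, then $\mathcal R_{\rm mod}$ is achievable.*

*Proof.* For i.i.d. noise blocks, let $\mathbf A_l=T(\mathbf N_l)$ and $\mathbf A=T(\mathbf Z+\sum_l\mathbf N_l)$. Define

$$
\mathcal F_l=\{j:H(A_{l,j}|A_l^{<j})\ge\log p-n^{-2}\},\qquad
\mathcal H=\{j:H(A_j|A^{<j})>n^{-2}\}.
$$

Conditioning on $\mathbf Z$ and $\mathbf N_{-l}$ gives $H(A_j|A^{<j})\ge H(A_{l,j}|A_l^{<j})$. Hence $\mathcal F_l\subseteq\mathcal H$ for large $n$, and polarization gives

$$
|\mathcal H\setminus\mathcal F_l|\log p=nR_l(q)+o(n).
$$

Encoder $l$ shares an independent uniform dither on $\mathcal F_l$ with the decoder. It generates the digits of $T(\mathbf N_l)$ successively. On $\mathcal F_l$, it chooses them so that $T(\mathbf X_l+\mathbf N_l)$ equals the dither. Elsewhere it samples from $P_{A_{l,j}|A_l^{<j}}$, defined arbitrarily on prefixes of probability zero. It sends the digits of $T(\mathbf X_l+\mathbf N_l)$ on $\mathcal H\setminus\mathcal F_l$.

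Because of the dithers, the generated noise blocks are independent of each other and of the sources. The divergence of the i.i.d. law from the generated law is at most $m/n$ for each encoder. The two joint laws therefore agree up to $o(1)$ in total variation.

The decoder adds the digits and obtains $T(\mathbf Z+\sum_l\mathbf N_l)$ on $\mathcal H$. Under the i.i.d. law, successive cancellation recovers the other digits with error probability at most $\sum_{j\notin\mathcal H}H(A_j|A^{<j})\le m/n$. The decoder outputs the recovered sum, and the distortion tends to $\mathcal D(q)$. Time sharing completes the proof. ∎

The proof uses only that the sources add up to $\mathbf Z$. For example, it applies to $X_1=Y+Z$ and $X_2=-Y$ with an arbitrary unknown sequence $Y$, the finite-alphabet counterpart of the model in [4, Sec. II-C].

## IV. Optimality at Low Distortion

For weights $\lambda_l>0$ with $\sum_l\lambda_l=1$ and a slope $s>0$, define

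$$
J(q)=\sum_l\lambda_lR_l(q)+s\,\mathcal D(q).
$$

**Theorem 1.** *Let $G$ be any finite abelian group, and let $L$, $P_Z$, and $d$ be as in Sec. II-B. There is an $s_0=s_0(G,L,P_Z,d)$ such that, for all $s\ge s_0$ and all weights, every code of every block length satisfies*

$$
\sum_l\lambda_lR_l+s\,\mathcal D\ \ge\ \min_qJ(q). \tag{5}
$$

**Theorem 2.** *If also $G=\mathbb F_p^m$, there is a $\mathcal D_0>0$ such that a tuple with $\mathcal D\le\mathcal D_0$ is achievable if and only if it lies in $\mathcal R_{\rm mod}$.*

To see the difficulty, take $L=2$ and rewrite (4) as

$$
R_1(q)=I(X_1;X_1+N_1\,|\,X_2+N_2),
$$

where the noises are independent of the sources. This is a WZ rate whose side information is the *quantized* second source. An arbitrary code need not have quantization points, so we must construct them. We then show that every departure from the ideal structure saves at most a constant multiple of its size in rate, while it costs a large multiple when $s$ is large.

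Below, $c$ and $C$ denote positive constants that depend only on $(G,L,P_Z,d)$. They may change from line to line. By fixing the terminals' randomness, it suffices to consider deterministic codes.

### A. Splitting the Source

We first write $P_Z=P_1*\dots*P_L$ with positive pmfs $P_l$. Let $\mathsf u$ be uniform on $G$ and take $P_l=(1-\xi)\mathbb 1_0+\xi\mathsf u$ for $l\ge2$. These pmfs convolve to $\zeta\mathbb 1_0+(1-\zeta)\mathsf u$, where $\zeta=(1-\xi)^{L-1}$. Thus

$$
P_1=\big(P_Z-(1-\zeta)\mathsf u\big)/\zeta
$$

works, and it is positive for small $\xi>0$. Let $\kappa$ be the smallest mass of any $P_l$. All masses of any convolution that involves a $P_l$, including $P_Z$ and $p_q$, are at least $\kappa$.

Let $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_L)$ be uniform subject to $\sum_l\mathbf Y_l=0$. Let $\mathbf Z_l$ and $\mathbf Z_l'$ be i.i.d. with pmf $P_l$, with all these blocks and $\mathbf Y$ independent. We may generate the sources, and a second noisy copy of each, as

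$$
\mathbf X_l=\mathbf Y_l+\mathbf Z_l,\qquad \mathbf Y_l'=\mathbf X_l-\mathbf Z_l'.
$$

The following properties are immediate.

- **(P1)** The blocks $\mathbf X_l,\mathbf Z_l,\mathbf Z_l'$ are independent, and $\mathbf X_l$ is uniform. Thus $\mathbf Y_l$ and $\mathbf Y_l'$ are conditionally i.i.d. given $\mathbf X_l$.
- **(P2)** Given $\mathbf Y$, the tuples $(\mathbf X_l,\mathbf Y_l',W_l)$ are independent, and the law of tuple $l$ depends only on $\mathbf Y_l$.
- **(P3)** Any $L-1$ of the tuples $(\mathbf X_l,\mathbf Y_l,\mathbf Y_l',W_l)$ are independent.

### B. Shaping Distributions

For a given $q$, define

$$
\varphi(z,t_1,\dots,t_L)=-\log p_q\Big(z+\sum_lt_l\Big)+s\,d\Big(z,z+\sum_lt_l\Big).
$$

Let $\varphi_l(t)$ be the mean of $\varphi(Z,N_1,\dots,N_L)$ with $N_l$ replaced by $t$. Put $\eta=d_{\min}/(4Ld_{\max})$ and $c_1=d_{\min}/4$. We call $q$ *admissible* if, for all $l$,

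$$
q_l(0)\ge1-\eta,\qquad q_l(t)\propto e^{-\varphi_l(t)/\lambda_l}. \tag{6}
$$

The second condition is the stationarity condition for $J$.

**Lemma 1.** *For all large $s$, uniformly in the weights, an admissible $q$ exists, and every admissible $q$ satisfies*

$$
q_l(t)\le e^{-c_1s/\lambda_l},\qquad t\ne0. \tag{7}
$$

*Proof.* Suppose $q_k(0)\ge1-\eta$ for all $k$. For $t\neq0$ and large $s$,

$$
\varphi_l(t)-\varphi_l(0)\ge s\big[d_{\min}(1-L\eta)-d_{\max}L\eta\big]-\log(1/\kappa)\ge c_1s.
$$

This gives (7). It also shows that, if $Me^{-c_1s}\le\eta$, the continuous map from $q$ to the pmfs proportional to $e^{-\varphi_l/\lambda_l}$ preserves the compact convex set $\{q:q_l(0)\ge1-\eta\text{ for all }l\}$. Brouwer's theorem gives a fixed point. ∎

From now on, fix an admissible $q$.

### C. Quantization Points of an Arbitrary Code

For encoder $l$ and time $i$, define

$$
Q_{l,i}=\big(X_l^{<i},Y_l^{>i},(Y_l')^{>i}\big),\qquad V_{l,i}=(W_l,Q_{l,i}).
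$$

Let $U_{l,i}$ be the most likely value of $X_{l,i}$ given $V_{l,i}$, with ties broken by a fixed order on $G$. From here on, $N_{l,i}$ denotes the noise of this quantization point:

$$
N_{l,i}=U_{l,i}-X_{l,i},\qquad
\nu_{l,i}(t)=\Pr[N_{l,i}=t\,|\,V_{l,i}],\qquad
S_i=\sum_lU_{l,i}.
$$

The random pmf $\nu_{l,i}$ has its largest mass at $0$.

The tuple $Q_i=(Q_{1,i},\dots,Q_{L,i})$ is independent of the source symbols at time $i$. Given $Q_i$ and these symbols, the messages are independent, and the law of $W_l$ depends only on $(Q_{l,i},X_{l,i})$. Since $X_{l,i}$ is uniform, Bayes' rule gives

$$
\Pr[N_{l,i}=t_l\text{ for all }l\,|\,W,Q_i]\ \propto\ P_Z\Big(S_i-\sum_lt_l\Big)\prod_l\nu_{l,i}(t_l). \tag{8}
$$

We measure the departure from shaped modulo quantization by

$$
\beta_i=\Pr[\hat Z_i\ne S_i],\qquad
\delta_i=\sum_l\mathrm E\|\nu_{l,i}-q_l\|^2,\qquad
\Delta=\sum_{i=1}^n(\beta_i+\delta_i).
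$$

The next lemma shows that the quantization points can be found from the message and either noisy copy.

**Lemma 2.** *There are functions $g_{l,i}$ such that each of*

$$
\hat U_{l,i}=g_{l,i}\big(W_l,Y_l^{\setminus i}\big),\qquad
U_{l,i}'=g_{l,i}\big(W_l,(Y_l')^{\setminus i}\big)
$$

*differs from $U_{l,i}$ with probability at most $\beta_i/\kappa$.*

*Proof.* Given $(W,\mathbf Y)$, the estimate $\hat Z_i$ is fixed. By (P2), $U_{1,i},\dots,U_{L,i}$ are then independent, and the law of $U_{l,i}$ depends only on $(W_l,\mathbf Y_l)$. The largest mass of a sum of independent variables is at most the largest mass of any summand. Hence the best guess of $U_{l,i}$ from $(W_l,\mathbf Y_l)$ errs with probability at most $\beta_i$.

Let $g_{l,i}$ be this guess with $Y_{l,i}$ replaced by $0$. The variables $(\mathbf X_l,Y_l^{\setminus i},\mathbf Y_l')$ determine both $U_{l,i}$ and $\hat U_{l,i}$. Given these variables, $Y_{l,i}=0$ has probability at least $\kappa$. Thus $\kappa\Pr[\hat U_{l,i}\ne U_{l,i}]\le\beta_i$.

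Finally, swapping $\mathbf Y_l$ and $\mathbf Y_l'$ preserves the law of $(\mathbf X_l,\mathbf Y_l,\mathbf Y_l')$ and the value of $U_{l,i}$. This gives the claim for $U_{l,i}'$. ∎

### D. Encoders

By (P2), we have

$$
nR_l\ge H(W_l|W_{-l})=H(W_l|\mathbf Y_l)+I(\mathbf Y;W_l|W_{-l}). \tag{9}
$$

We bound the two terms in turn. Lemmas 3 and 4 concern a single encoder, and their proofs omit the index $l$ on random variables.

**Lemma 3.** *We have*

$$
H(W_l|\mathbf Y_l)\ge\sum_i\mathrm E\big[H(P_l*\nu_{l,i})-H(\nu_{l,i})\big]-C\Delta .
$$

*Proof.* We have $H(W|\mathbf Y)=nH(P_l)-H(\mathbf X|W,\mathbf Y)$. The chain rule and the Csiszár sum identity [18] give

$$
H(\mathbf X|W,\mathbf Y)=\sum_iH\big(X_i\big|W,\mathbf Y,X^{<i},(Y')^{>i}\big)
+\sum_iI\big(Y_i';X^{<i}\big|W,\mathbf Y,(Y')^{>i}\big).
$$

Given $V_i$, the variable $U_i-Y_i$ has pmf $P_l*\nu_i$. Term $i$ of the first sum is therefore at most

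$$
H(X_i|V_i,Y_i)=H(P_l)+\mathrm E\big[H(\nu_i)-H(P_l*\nu_i)\big].
$$

For the second sum, the pmf of $Y_i'$ given $(W,\mathbf Y,X^{<i},(Y')^{>i})$ is $\Psi(\nu_i,U_i,Y_i)$, where

$$
\Psi(\nu,u,y)(y')=\frac{\sum_x\nu(u-x)P_l(x-y)P_l(x-y')}{\sum_x\nu(u-x)P_l(x-y)}.
$$

Both the denominator and all masses of $\Psi$ are at least $\kappa$. In particular, $\Psi$ is $C$-Lipschitz in $\nu$. Apply (2) with the reference $\Psi(q_l,\hat U_i,Y_i)$, which is a function of $(W,\mathbf Y)$. By (1) and Lemma 2, term $i$ is at most

$$
C\big(\mathrm E\|\nu_i-q_l\|^2+\Pr[U_i\ne\hat U_i]\big)\le C(\delta_i+\beta_i). \qquad ∎
$$

The next lemma is the main step. It says that the offset between $\mathbf Y_l$ and the quantization points is nearly i.i.d., even given the message.

**Lemma 4.** *Let $\boldsymbol\Gamma_l=\mathbf U_l'-\mathbf Y_l$. Then*

$$
\mathrm E\Big[D\big(P_{\boldsymbol\Gamma_l|W_l}\,\big\|\,(P_l*q_l)^{n}\big)\Big]\le C\Delta . \tag{10}
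$$

*Proof.* Put $\mathbf N'=\mathbf U'-\mathbf X$ and $\hat{\mathbf N}=\hat{\mathbf U}-\mathbf X$. Then $\boldsymbol\Gamma_l=\mathbf N'+\mathbf Z_l$, and $\mathbf Z_l$ is independent of $(W,\mathbf N')$ by (P1). We may thus work with

$$
\boldsymbol\Gamma=\mathbf N'+\mathbf Z'',
$$

where $\mathbf Z''$ is a fresh i.i.d. block with pmf $P_l$. This leaves (10) unchanged.

Let $K_i=(W,X^{<i},Y^{\setminus i})$. The pmf of $\Gamma_i$ given $(W,\Gamma^{<i})$ is $P_l*P_{N_i'|W,\Gamma^{<i}}$. Convolution does not increase Euclidean distance. By the chain rule, (1), and Jensen's inequality, the left side of (10) is at most

$$
\kappa^{-1}\sum_i\mathrm E\big\|P_{N_i'|K_i,\Gamma^{<i}}-q_l\big\|^2. \tag{11}
$$

We pass from the first pmf to $q_l$ in four steps:

$$
P_{N_i'|K_i,\Gamma^{<i}}\ \to\ P_{\hat N_i|K_i,\Gamma^{<i}}\ \to\ P_{\hat N_i|K_i}\ \to\ P_{N_i|K_i}\ \to\ q_l .
$$

- The first and third steps have mean square at most $C\beta_i$, by (3) and Lemma 2.
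- The fourth has mean square at most $\delta_i$, because $P_{N_i|K_i}=\mathrm E[\nu_i|K_i]$.
- The second has mean square at most $2I(X_i;\Gamma^{<i}|K_i)$, by (1), since $\hat U_i$ is a function of $K_i$.

It remains to sum these mutual informations. Given $K_i$, the chain $Y_i\leftrightarrow X_i\leftrightarrow\Gamma^{<i}$ is Markov, and

$$
P_{X_i|K_i,Y_i}\ge\kappa P_{X_i|K_i}.
$$

Apply (2) for each value of $(K_i,Y_i)$ to obtain

$$
\kappa\,I(X_i;\Gamma^{<i}|K_i)\le I(X_i;\Gamma^{<i}|K_i,Y_i)=I(X_i;\Gamma^{<i}|W,\mathbf Y,X^{<i}).
$$

Expanding $\Gamma^{<i}$ by the chain rule and exchanging the two sums gives

$$
\sum_iI(X_i;\Gamma^{<i}|W,\mathbf Y,X^{<i})
=\sum_jI\big(X^{>j};\Gamma_j\big|W,\mathbf Y,X^{\le j},\Gamma^{<j}\big). \tag{12}
$$

Given $(\mathbf X,\mathbf Y,\mathbf Y',\Gamma^{<j})$, the variable $\Gamma_j$ has pmf $P_l(\cdot-N_j')$. The pmf $P_l(\cdot-\hat N_j)$ is a function of the conditioning variables in term $j$ of (12). By (2) and Lemma 2, this term is at most

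$$
\log(1/\kappa)\Pr[U_j'\ne\hat U_j]\le C\beta_j.
$$

Hence (11) is at most $C\Delta$. ∎

**Proposition 2.** *There is a constant $C_0=C_0(G,L,P_Z,d)$ such that, for all $l$,*

$$
nR_l\ge\sum_i\mathrm E\big[-\log p_q(S_i)-H(\nu_{l,i})\big]-C_0\Delta. \tag{13}
$$

*Proof.* Let $r_k=P_k*q_k$, and let $r_{-l}$ be the convolution of the $r_k$ with $k\ne l$. Thus $p_q=r_l*r_{-l}$. Put $\boldsymbol\Theta=\sum_{k\ne l}\boldsymbol\Gamma_k$. By (P2), this block is independent of $W_l$ given $(\mathbf Y,W_{-l})$, so

$$
I(\mathbf Y;W_l|W_{-l})\ge H(\boldsymbol\Theta|W_{-l})-H(\boldsymbol\Theta|W).
$$

By (P3), data processing for divergence, and Lemma 4,

$$
H(\boldsymbol\Theta|W_{-l})\ge-\sum_i\mathrm E[\log r_{-l}(\Theta_i)]-C\Delta .
$$

We bound $H(\boldsymbol\Theta|W)$ from above by the cross entropy with the product of the pmfs

$$
\theta\mapsto r_{-l}(\theta)\,r_l(\hat Z_i-\theta)\big/p_q(\hat Z_i).
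$$

The terms with $r_{-l}$ cancel, and we obtain

$$
I(\mathbf Y;W_l|W_{-l})\ge\sum_i\mathrm E\big[\log r_l(\hat Z_i-\Theta_i)-\log p_q(\hat Z_i)\big]-C\Delta .
$$

Outside an event of probability at most $C\beta_i$, we have $\hat Z_i=S_i$ and $U_{k,i}'=U_{k,i}$ for all $k$. Since $\sum_kY_{k,i}=0$, we then have $\hat Z_i-\Theta_i=U_{l,i}-Y_{l,i}$. Both logarithms are bounded by $\log(1/\kappa)$ in magnitude. Therefore

$$
I(\mathbf Y;W_l|W_{-l})\ge\sum_i\mathrm E\big[\log r_l(U_{l,i}-Y_{l,i})-\log p_q(S_i)\big]-C\Delta. \tag{14}
$$

Insert Lemma 3 and (14) into (9). Given $V_{l,i}$, the variable $U_{l,i}-Y_{l,i}$ has pmf $P_l*\nu_{l,i}$, so (1) gives

$$
\mathrm E\big[H(P_l*\nu_{l,i})+\log r_l(U_{l,i}-Y_{l,i})\big]
=-\mathrm E\big[D(P_l*\nu_{l,i}\|P_l*q_l)\big]\ge-\delta_i/\kappa .
$$

This proves (13). ∎

### E. Decoder

The error term in (13) has a coefficient that does not depend on $s$. We now show that the distortion pays for it.

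**Proposition 3.** *There is an $s_0=s_0(G,L,P_Z,d)$ such that, for $s\ge s_0$ and every $i$,*

$$
\Lambda_i:=\mathrm E\Big[-\log p_q(S_i)+s\,d(Z_i,\hat Z_i)-\sum_l\lambda_lH(\nu_{l,i})\Big]
\ge J(q)+(C_0+1)(\beta_i+\delta_i).
$$

*Proof.* We omit the time index. Fix a small $a>0$, to be chosen at the end. The constants $c$ and $C$ do not depend on $a$.

Call encoder $l$ *reliable* if $\nu_l(0)\ge1-a$. Define

$$
(\tilde N_l,\tilde\nu_l)=
\begin{cases}(N_l,\nu_l)&\text{if $l$ is reliable,}\\(0,\mathbb 1_0)&\text{otherwise.}\end{cases}
$$

Then $\tilde\nu_l$ is the pmf of $\tilde N_l$ given $V_l$. Let $\mathcal B$ be the event that $\hat Z\ne S$ or some encoder is unreliable. Put $\tilde\delta=\sum_l\mathrm E\|\tilde\nu_l-q_l\|^2$. We have

$$
\beta+\delta\le C\big(\tilde\delta+\Pr[\mathcal B]\big). \tag{15}
$$

*Step 1: Unreliable positions.* Write

$$
\hat Z=Z+\sum_l\tilde N_l+F,\qquad F=\hat Z-S+\sum_{l\text{ unreliable}}N_l .
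$$

Outside $\mathcal B$, we have $F=0$. Fix a value of $(W,Q)$ in $\mathcal B$. By (8), the conditional law of the noises has a density in $[\kappa,1/\kappa]$ with respect to $\prod_l\nu_l$.

Under this product law, $F$ is independent of $\tilde N=(\tilde N_1,\dots,\tilde N_L)$, and $\Pr[\tilde N\ne0]\le La$. Moreover, $\Pr[F\ne0]\ge a$. Indeed, if $l$ is unreliable, then $\Pr[F=0]\le\max_t\nu_l(t)=\nu_l(0)<1-a$. If all encoders are reliable, then $F$ is a nonzero constant.

The difference $d(Z,\hat Z)-d(Z,Z+\sum_l\tilde N_l)$ is zero if $F=0$. It is at least $d_{\min}$ if $F\ne0$ and $\tilde N=0$, and it is always at least $-d_{\max}$. For small $a$, its conditional mean is thus at least

$$
a\big[\kappa d_{\min}(1-La)-d_{\max}La/\kappa\big]\ge ca.
$$

Replacing $N_l$ and $\nu_l$ by $\tilde N_l$ and $\tilde\nu_l$ in the other terms of $\Lambda$ costs at most $C\Pr[\mathcal B]$. Hence

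$$
\Lambda\ge\mathrm E[\varphi(Z,\tilde N)]-\sum_l\lambda_l\mathrm E[H(\tilde\nu_l)]+(cas-C)\Pr[\mathcal B]. \tag{16}
$$

*Step 2: The noises depend weakly on the sources.* Let $b_l$ be the pmf of $\tilde N_l$ given $(X_l,Q_l)$. Put $\omega=\max_l(1-q_l(0))$. By (7), $\omega\le Me^{-c_1s}$. We claim that

$$
\sum_l\mathrm E\|b_l-q_l\|^2\le C\big(\tilde\delta+\omega^2\Pr[\mathcal B]\big). \tag{17}
$$

Condition on $Q_l$, and let $\mu(u)=M\Pr[U_l=u]$. Since $X_l$ is uniform,

$$
\Pr[N_l=t\,|\,X_l=x]=M\,\mathrm E\big[\nu_l(t)\,1\{U_l=x+t\}\big].
$$

Summing over $t$ gives, for every $x$,

$$
\Big|\sum_tq_l(t)\big(\mu(x+t)-1\big)\Big|\le M\,\mathrm E\|\nu_l-q_l\| .
$$

Choose $x$ to maximize $|\mu(x)-1|$. As $q_l(0)\ge3/4$, we obtain

$$
\max_u|\mu(u)-1|\le2M\,\mathrm E\|\nu_l-q_l\|.
$$

For $t\ne0$ and $X_l=x$, we similarly have $b_l(t)=M\,\mathrm E[\tilde\nu_l(t)1\{U_l=x+t\}]$. Thus

$$
\begin{aligned}
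|b_l(t)-q_l(t)|&\le M\,\mathrm E\|\tilde\nu_l-q_l\|+\omega\max_u|\mu(u)-1|\\
&\le C\big(\mathrm E\|\tilde\nu_l-q_l\|+\omega\Pr[l\text{ unreliable}]\big).
\end{aligned}
$$

The entry $t=0$ obeys a bound of the same form because both pmfs sum to one. Squaring, applying Jensen's inequality, and averaging over $Q_l$ proves (17).

*Step 3: Expansion around $q$.* Given $(X_1,\dots,X_L,Q)$, the $\tilde N_l$ are independent with pmfs $b_l$. Expand $\prod_lb_l$ around $\prod_lq_l$.

- The constant term contributes $H(p_q)+s\mathcal D(q)$ to $\mathrm E[\varphi(Z,\tilde N)]$.
- Since $Z$ is independent of $(X_l,Q_l)$, linear term $l$ contributes $\sum_t\big(\mathrm E[\tilde\nu_l(t)]-q_l(t)\big)\varphi_l(t)$.
- Since $|\varphi|\le Cs$ for $s\ge1$, the remaining terms have total magnitude at most $Cs\sum_l\mathrm E\|b_l-q_l\|^2$.

By (6), every pmf $\nu$ satisfies

$$
\sum_t\big(\nu(t)-q_l(t)\big)\varphi_l(t)-\lambda_lH(\nu)=\lambda_lD(\nu\|q_l)-\lambda_lH(q_l).
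$$

Combining this identity with (16) and (17) gives

$$
\Lambda\ge J(q)+\sum_l\lambda_l\mathrm E[D(\tilde\nu_l\|q_l)]-Cs\tilde\delta+\big(cas-C-Cs\omega^2\big)\Pr[\mathcal B]. \tag{18}
$$

*Step 4: The divergence dominates.* Write $D(\tilde\nu_l\|q_l)=\sum_t\psi(\tilde\nu_l(t),q_l(t))$, where

$$
\psi(x,y)=x\log(x/y)-x+y\ \ge\ \frac{(x-y)^2}{2\max(x,y)}.
$$

For $t\ne0$, the arguments satisfy $x\le a$ and $y\le e^{-\gamma}$, with $\gamma=c_1s/\lambda_l$. We may assume $\gamma\ge4$. If $x\le\sqrt y$, then

$$
\psi(x,y)\ge\tfrac12e^{\gamma/2}(x-y)^2\ge\frac{\gamma^2}{16}(x-y)^2.
$$

If $x>\sqrt y$, then

$$
\psi(x,y)\ge x\Big(\frac\gamma2-1\Big)\ge\frac{\gamma}{4a}(x-y)^2.
$$

Now $\lambda_l\gamma=c_1s$ and $\lambda_l\gamma^2\ge c_1^2s^2$. Also, $\|\tilde\nu_l-q_l\|^2\le M\sum_{t\ne0}(\tilde\nu_l(t)-q_l(t))^2$. Therefore, uniformly in the weights,

$$
\lambda_lD(\tilde\nu_l\|q_l)\ge c\,s\min(s,1/a)\,\|\tilde\nu_l-q_l\|^2. \tag{19}
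$$

Insert (19) into (18). Choose $a$ so small that Step 1 applies and that the constant $c/a$ from (19) exceeds the constant $C$ in (18) by at least one. For $s\ge1/a$, the coefficient of $\tilde\delta$ is then at least $s$. The coefficient of $\Pr[\mathcal B]$ also tends to infinity with $s$, because $s\omega^2\to0$. The claim follows from (15). ∎

### F. The Rate Region

*Proof of Theorem 1.* Take $s_0$ large enough for Lemma 1 and Proposition 3. Multiply (13) by $\lambda_l$, sum over $l$, add $ns\mathcal D$, and apply Proposition 3. For every admissible $q$, this gives

$$
\sum_l\lambda_lR_l+s\,\mathcal D\ge J(q)+\Delta/n. \tag{20}
$$

An admissible $q$ exists by Lemma 1, so (5) follows. ∎

The term $\Delta/n$ in (20) describes all nearly optimal deterministic codes. If the left side is close to $J(q)$, then at most positions the decoder outputs the sum of the quantization points with high probability. The conditional noise pmfs are also close to the $q_l$ in mean square. Note that the exponent in (6) contains a rate term in addition to the distortion term.

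*Proof of Theorem 2.* Achievability is Proposition 1. For the converse, fix positive weights and define the convex function

$$
f(\mathcal D)=\min\Big\{\sum_l\lambda_lR_l:(R_1,\dots,R_L,\mathcal D)\in\mathcal R_{\rm mod}\Big\}.
$$

Let $q$ be admissible for $s=s_0$. By (20) and Proposition 1, the point $\mathcal D(q)$ minimizes $f(\mathcal D)+s_0\mathcal D$.

Some weight satisfies $\lambda_l\ge1/L$. Since $0\le\varphi_l\le s_0d_{\max}+\log(1/\kappa)$, condition (6) gives, for any $t\ne0$,

$$
\mathcal D(q)\ge d_{\min}\,q_l(t)\prod_{k\ne l}q_k(0)\ge\tfrac34\,d_{\min}\,\kappa^Le^{-Ls_0d_{\max}}=:\mathcal D_0 .
$$

This threshold does not depend on the weights.

By convexity, $f$ has a subgradient $-s$ with $s\ge s_0$ at every $\mathcal D\in(0,\mathcal D_0]$. For this $s$, Theorem 1 shows that every achievable tuple with distortion $\mathcal D$ satisfies

$$
\sum_l\lambda_lR_l\ge\min_{\mathcal D'}\big[f(\mathcal D')+s\mathcal D'\big]-s\mathcal D=f(\mathcal D).
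$$

The section of $\mathcal R_{\rm mod}$ at $\mathcal D$ is a closed convex subset of the nonnegative orthant, and it is closed under increasing the rates. These inequalities, taken over all positive weights, therefore characterize it. The case $\mathcal D=0$ follows because $\mathcal R_{\rm mod}$ is closed. ∎

### G. Binary Sources

Let $G=\mathbb F_2$ and $\Pr[Z=1]=\epsilon\in(0,1/2]$, and let $d$ be the Hamming distortion. Write $h$ for the binary entropy function and $x\star y=x+y-2xy$.

**Corollary 1.** *For all sufficiently small $\mathcal D>0$, depending on $\epsilon$ and $L$, the minimum sum rate is*

$$
L\big[h(\epsilon\star\mathcal D)-h(\theta)\big],\qquad \theta=\tfrac12\big(1-(1-2\mathcal D)^{1/L}\big). \tag{21}
$$

*For $L=2$, the achievable rate pairs are exactly those with*

$$
R_l\ge h(\epsilon\star\mathcal D)-h(\theta_l),\qquad l=1,2, \tag{22}
$$

*for some $\theta_1,\theta_2\in[0,\mathcal D]$ with $\theta_1\star\theta_2=\mathcal D$.*

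*Proof.* Achievability follows from Proposition 1. For the converse, take $q_l(1)=\theta_l\in(0,\mathcal D)$ with $\theta_1\star\dots\star\theta_L=\mathcal D$. Put $r=\epsilon\star\mathcal D$ and $g(\theta)=(1-2\theta)\log\frac{1-\theta}{\theta}$. The stationarity condition in (6) reads

$$
\lambda_l\,g(\theta_l)=(1-2\mathcal D)\Big[s+(1-2\epsilon)\log\frac{1-r}{r}\Big].
$$

Choose $\lambda_l\propto1/g(\theta_l)$ and solve for $s$. The left side is then at least $g(\mathcal D)/L$. Thus $s\ge s_0$ and $q$ is admissible whenever $\mathcal D$ is small. By (20), every rate vector achievable at distortion $\mathcal D$ satisfies

$$
\sum_l\lambda_lR_l\ge\sum_l\lambda_l\big[h(r)-h(\theta_l)\big]. \tag{23}
$$

Equal values of $\theta_l$ give (21).

Now let $L=2$. Taking $\theta_1\to0$ or $\theta_2\to0$ in (23) shows that both rates are at least $h(r)-h(\mathcal D)$. If $R_1\ge h(r)$, then (22) holds with $\theta_1=0$. Otherwise, choose $\theta_1$ with $R_1=h(r)-h(\theta_1)$. Then (23) gives the bound on $R_2$, with the endpoint $\theta_1=\mathcal D$ obtained as a limit. ∎

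Giving the other sources to the decoder yields only the WZ bound $R_l\ge h(\epsilon\star\mathcal D)-h(\mathcal D)$ at small $\mathcal D$ [10]. By (21), separate encoding costs exactly $h(\mathcal D)-h(\theta)$ more per encoder at the symmetric point. Some restriction on $\mathcal D$ is needed in Corollary 1: for $\epsilon<1/2$, zero rate achieves $\mathcal D=\epsilon$, while (21) remains positive.

## V. Conclusions

Polar coded quantization with a modulo operator, dithering, and probabilistic shaping achieves the full rate region of the lossy Körner–Marton problem over $\mathbb F_p^m$, for sums with full support and distortions below a positive threshold. The converse constructs quantization points from an arbitrary code and shows that, at steep slopes, departing from the shaped additive structure costs more than it saves.

It remains open whether the scheme, combined with time sharing and symbol-wise estimation, is optimal at all distortions. Theorem 1 also holds for $\mathbb Z_{2^m}$, the group underlying the naturally labeled constellations of [4], but we have not shown that its bound is achievable there.

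## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[2] S. B. Korada and R. L. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[3] J. Honda and H. Yamamoto, "Polar coding without alphabet extension for asymmetric models," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[4] M. Y. Şener, G. Kramer, S. Shamai (Shitz), R. Böhnke, and W. Xu, "Polar coded quantization for distributed source coding," arXiv:2604.18335, 2026.

[5] M. Y. Şener, G. Kramer, S. Shamai (Shitz), and W. Xu, "Scalar lattices and probabilistic shaping for dithered Wyner-Ziv quantization," in *IEEE Int. Symp. Inf. Theory*, 2025.

[6] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

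[7] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[8] D. Krithivasan and S. S. Pradhan, "Distributed source coding using abelian group codes: A new achievable rate-distortion region," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[9] A. G. Sahebi and S. S. Pradhan, "Polar codes for some multi-terminal communications problems," in *IEEE Int. Symp. Inf. Theory*, 2014.

[10] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[11] A. B. Wagner, "On distributed compression of linear functions," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[12] Y. Yang and Z. Xiong, "Distributed compression of linear functions: Partial sum-rate tightness and gap to optimal sum-rate," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

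[13] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[14] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[15] "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[16] "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420, 2026.

[17] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[19] E. Şaşoğlu, "Polarization and polar codes," *Found. Trends Commun. Inf. Theory*, vol. 8, no. 4, 2012.

[20] R. A. Chou and M. R. Bloch, "Polar coding for the broadcast channel with confidential messages: A random binning analogy," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

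[21] J. Błasiok, V. Guruswami, P. Nakkiran, A. Rudra, and M. Sudan, "General strong polarization," *J. ACM*, vol. 69, no. 2, 2022.
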